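\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Sb}{\mathcal{S}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\Rows}{\mathcal{R}}
\newcommand{\Ind}{\underline{N}}
\newcommand{\ind}{\underline{n}}
\newcommand{\CL}{\mathrm{cl}}
\newcommand{\dfn}{\doteq}
\DeclareMathOperator{\img}{img}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
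\newtheorem{Corollary}{Corollary}

\begin{document}

\title{Exact conditions for generic real eigenvalue assignment via
Lie-algebraic solvability in structured switching systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies discrete-time switching linear systems under
arbitrary switching. One feedback matrix per subsystem is sought so
that the closed-loop matrices are stable and simultaneously
triangularisable. Haimovich and Braslavsky gave a transversality
hypothesis under which their design algorithm satisfies a dimension
count at every iteration, and deduced that the problem is generically
solvable when all entries are free and inputs are plentiful. We
replace their hypothesis by a subspace inequality that is necessary
and sufficient, and decidable in deterministic polynomial time for
rational data. We then determine when this inequality is generic in
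structured families. In every affine family in which the diagonal
entries of the state matrices vary freely, one rank condition is
necessary and sufficient for generic solvability of the problem, and
also for generic stabilisability by arbitrary causal controllers. For
every zero pattern with independent free entries, two matching
conditions are necessary and sufficient for generic simultaneous
triangularisability with arbitrary real eigenvalues. For a single
subsystem, the latter result is Lin's structural controllability
theorem.
\end{abstract}

\section{INTRODUCTION}

This paper is concerned with state feedback for discrete-time
switching linear systems (DTSSs) whose switching signal is measured
but cannot be chosen. Stabilisability of a given DTSS can be
characterised by a hierarchy of linear matrix inequalities
\cite{ADG}. Our question is of a different type: which
\emph{structures} make stabilisation possible for almost all values of
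the parameters?

Stable matrices that generate a solvable Lie algebra, i.e.\ that are
simultaneously triangularisable, share a quadratic Lyapunov function
\cite{Lib,Theys}. Haimovich, Braslavsky and Felicioni \cite{HBF}
based a design algorithm on this fact. It assigns one common
eigenvector per iteration, and it can do so with any eigenvalues
whenever an integer $p_\ell$, computed from ranks and dimensions at
iteration $\ell$, is positive. The main theorem of Haimovich and
Braslavsky \cite{HB11} (see also \cite{HB13}) gives a sufficient
condition for $p_\ell$ to be positive at all iterations. That
condition is generic among fully parametrised systems with enough
inputs.

The closest later work is that of Haimovich \cite{Hai16}, who gave less
stringent sufficient conditions on the numbers of states, inputs and
subsystems for generic triangularisation with arbitrary eigenvalues.
As noted in \cite{HGWTR}, the results of \cite{HB13,Hai16} concern
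transverse input subspaces. Honecker et al.\ \cite{HGWTR} characterised
simultaneous \emph{diagonalisation} by feedback for two given
subsystems, and Schmitz et al.\ \cite{SGHW} treated that problem from
data. Picchiotti, Alves Lima and Girard \cite{PAG} characterised the
systems that can be steered to the origin in fixed time. These three
papers test a given system. The genericity results, for their part, let
all entries vary, and hence say nothing about models with fixed zeros
or known coefficients, which form sets of measure zero. For one
subsystem, fixed zeros are the subject of structural controllability
\cite{Lin,SP,Murota}. Its extension to switching systems in
\cite{LLC} lets the controller choose the switching, and so addresses
another problem.

In the present paper we obtain the following.
\begin{enumerate}[(i)]\itemsep0pt
\item The hypothesis of \cite{HB11} is replaced by a necessary and
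  sufficient one, which we call expansion (Theorem~\ref{thm:exact}).
  Expansion is also equivalent to triangularisability with arbitrary
  real eigenvalues throughout a neighbourhood of the system.
\item Our main result, Theorem~\ref{thm:main}, starts from an arbitrary
  system and lets only one parameter per row vary. It determines
  exactly when expansion is generic. As a consequence, in every affine
  family with free diagonal entries, Lie-algebraic stabilisability is
  generic if and only if one member satisfies a rank condition. If no
  member does, then not even nonlinear controllers with memory
  stabilise the family generically (Corollary~\ref{cor:affine}).
\item For every zero pattern, generic triangularisability with
  arbitrary real eigenvalues is equivalent to two matching conditions
  (Theorem~\ref{thm:pattern}). If the diagonal entries are free, these
  conditions also characterise generic Lie-algebraic stabilisability.
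\end{enumerate}
No transversality is assumed. When all entries are free, our conditions
reduce to $p_1>0$. We rely on the abstract of \cite{Hai16} and on the
account in \cite{HGWTR} for the content of that paper, and we claim no
novelty for sufficiency in this unstructured special case.

Several tools are borrowed. Expansion is a stability condition in the
sense of King \cite{King}, and the reading of controllability as such
a condition goes back to Byrnes and Hurt \cite{BH}. The use of a
smallest extremal subspace, and the reduction to noncommutative rank,
are standard in that area \cite{IQS,IOS}. Step~2 in the proof of
Theorem~\ref{thm:main} is a noncommutative version of the classical
argument that a common factor of the maximal minors of a structured
matrix cannot involve a parameter missing from one of them
(cf.\ \cite{Murota}).

\medskip\noindent\textbf{Notation}. We write $\Ind=\{1,\dots,N\}$ and
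$\ind=\{1,\dots,n\}$. A prime denotes transposition, $[x]_j$ is the
$j$th component of $x$, and $A^{-1}\V$ is the preimage of a subspace
$\V$. Matrices and subspaces are real unless stated otherwise.
``Almost every'' and ``generic'' refer to Lebesgue measure on the affine
space of parameters under discussion.

\section{PROBLEM FORMULATION}

We deal with the DTSS
\begin{equation}\label{eq:dtss}
  x_{k+1}=A_{i(k)}x_k+B_{i(k)}u_k,\qquad i(k)\in\Ind,
\end{equation}
where $A_i\in\R^{n\times n}$ and $B_i\in\R^{n\times m_i}$. We identify
it with $\Z=\{(A_i,B_i):i\in\Ind\}$ and put $\B_i\dfn\img B_i$. Neither
controllability nor any rank condition is assumed. The feedback
$u_k=K_{i(k)}x_k$ produces the matrices $A_i^\CL=A_i+B_iK_i$.

\begin{Lemma}[\cite{Theys}; see {\cite[Lemma 1]{HB11}}]\label{lem:stab}
  If the $A_i^\CL$ have spectral radius less than $1$ and generate a
  solvable Lie algebra, then they have a common quadratic Lyapunov
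  function.
\end{Lemma}

\begin{Definition}
  The system $\Z$ is
  \begin{enumerate}[(a)]\itemsep0pt
  \item \emph{assignable} if, for every real array
    $(\lambda_i^\ell)_{i\in\Ind,\ell\in\ind}$, there are real $K_i$ and
    a real invertible $T$ such that each $T^{-1}A_i^\CL T$ is upper
    triangular with diagonal $\lambda_i^1,\dots,\lambda_i^n$;
  \item \emph{SLASF} (solvable Lie algebra with stability by feedback
    \cite{HB11}) if some real $K_i$ satisfy the hypotheses of
    Lemma~\ref{lem:stab};
  \item \emph{stabilisable} if some causal controller, giving $u_k$ as
    an arbitrary function of $x_0,\dots,x_k$ and $i(0),\dots,i(k)$,
    achieves $x_k\to0$ for all initial states and switching signals.
  \end{enumerate}
\end{Definition}

Each of these properties implies the next. Our aim is to decide when
they hold for almost every member of a given family of systems.

\section{PREVIOUS RESULTS}

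\subsection{The Algorithm}

We recall the algorithm of \cite{HBF,HB11}, with real eigenvalues, in
terms of subspaces. Set $\V_0=0$. At iteration $\ell\in\ind$, select
real numbers $\lambda_i^\ell$ and a vector $v_\ell\notin\V_{\ell-1}$
such that
\begin{equation}\label{eq:step}
  (A_i-\lambda_i^\ell I)v_\ell\in\V_{\ell-1}+\B_i\quad\text{for all }i\in\Ind,
\end{equation}
and set $\V_\ell=\V_{\ell-1}+\spn\{v_\ell\}$. A \emph{run} is any
sequence of such iterations.

If a run completes $n$ iterations, we can define $K_iv_\ell$ so that
$(A_i^\CL-\lambda_i^\ell I)v_\ell\in\V_{\ell-1}$, and then
$T=[v_1,\dots,v_n]$ triangularises all the $A_i^\CL$. Conversely, the
columns of a triangularising matrix satisfy \eqref{eq:step}. Thus $\Z$
is assignable if and only if every real array admits a complete run.

A subspace $\V$ is \emph{controlled invariant} if
$A_i\V\subset\V+\B_i$ for all $i$. Every $\V_\ell$ has this property.

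\subsection{The Structural Condition}

For a subspace $\V\subset\R^n$, define
\[
  p(\V)\dfn\codim\V-\sum_{i\in\Ind}\codim(\V+\B_i).
\]
The reduced system handled at iteration $\ell$ in \cite{HB11} is the
one induced on $\R^n/\V_{\ell-1}$. Its input subspaces are
$(\V_{\ell-1}+\B_i)/\V_{\ell-1}$, so the integer $p_\ell$ of that paper
is $p(\V_{\ell-1})$. In particular,
\[
  p_1=\sum_{i\in\Ind}\rank B_i-(N-1)n.
\]
The \emph{structural condition} is $p_\ell>0$. Its role is explained by
the next lemma, whose case $\U=\R^n$ is \cite[Lemma 2(c)]{HB11}.

\begin{Lemma}\label{lem:step}
  Let $\V\subset\U$ be controlled invariant, with $p(\V)>p(\U)$. For
  any real $\lambda_1,\dots,\lambda_N$ there is $v\in\U\setminus\V$ with
  $(A_i-\lambda_iI)v\in\V+\B_i$ for all $i$.
\end{Lemma}
\begin{proof}
  The matrices $A_i-\lambda_iI$ induce a linear map from $\U/\V$ to
  $\bigoplus_i(\U+\B_i)/(\V+\B_i)$. The dimension of the domain exceeds
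  that of the codomain by $p(\V)-p(\U)$.
\end{proof}

Let $\Sb_i\dfn\B_i\cap A_i^{-1}\B_i$ and
$q_1\dfn n-\sum_i\codim\Sb_i$. A set of subspaces is \emph{transverse}
if all its intersections have the least, and all its sums the greatest,
dimension allowed by the dimensions of its members. The result that we
improve is the following.

\begin{Theorem}[{\cite[Theorem 2]{HB11}}]\label{thm:HB}
  Let every $(A_i,B_i)$ be controllable, with $B_i$ of full column rank.
  If $\{\Sb_i:i\in\Ind\}$ is transverse and $q_1\ge0$, then $p_\ell>0$
  for all $\ell\in\ind$ in every run.
\end{Theorem}

When all entries are free and $n/2<m_i\le n$, the hypotheses hold
generically exactly when $2\sum_i(n-m_i)\le n$.

\subsection{Two Results from Linear Algebra}

Rado's theorem \cite{Rado} states that, given finite sets of vectors
$\Sigma_1,\dots,\Sigma_q$, one can pick a vector from each so as to
obtain a linearly independent family if and only if the union of any
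$k$ of the sets spans a space of dimension at least $k$.

A subspace $\U$ is \emph{shrunk} by matrices $M_1,\dots,M_q$ if
$\dim\sum_aM_a\U<\dim\U$. For rational square matrices, the existence
of a shrunk subspace can be decided in deterministic polynomial time,
and the answer is the same for rational and for real subspaces
\cite{GGOW,IQS}.

\section{MAIN RESULTS}

Section~\ref{sec:exp} introduces the property that replaces
transversality, and Section~\ref{sec:exact} shows that it is exactly
what the structural condition requires. In Section~\ref{sec:gen} we
prove our main result on genericity, which we apply to zero patterns in
Section~\ref{sec:pat}.

\subsection{Expansion of Subspaces}\label{sec:exp}

\begin{Definition}[Expanding]
  The system $\Z$ is \emph{expanding} if, for all subspaces
  $\W_i\subset\ker B_i'$ that are not all zero,
  \begin{equation}\label{eq:exp}
    \sigma(\W_1,\dots,\W_N)\dfn
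    \dim\sum_{i\in\Ind}(\W_i+A_i'\W_i)-\sum_{i\in\Ind}\dim\W_i>0.
  \end{equation}
\end{Definition}

For $N=1$ this says that $\ker B_1'$ contains no nonzero
$A_1'$-invariant subspace, which is controllability.

\begin{Lemma}\label{lem:alg}
  \begin{enumerate}[(a)]\itemsep0pt
  \item The systems of given dimensions that are not expanding form a
    real algebraic set. Hence, if one member of an affine family is
    expanding, so is almost every member.
  \item For rational data, expansion is decidable in deterministic
    polynomial time.
  \end{enumerate}
\end{Lemma}
\begin{proof}
  (a) First allow complex data and subspaces. Expansion fails if and only
  if there are subspaces $\W$ and $\W_i$, not all $\W_i$ zero, with
  \[
    \W_i\subset\W\cap\ker B_i',\qquad A_i'\W_i\subset\W,\qquad
    \dim\W\le\sum_i\dim\W_i.
  \]
  For each of the finitely many choices of dimensions, these are
  Zariski closed conditions on the product of the data space with
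  Grassmannians. Grassmannians are projective, so the projection to the
  data space is Zariski closed.

  It remains to see that, for real data, failure over $\C$ is the same as
  failure over $\R$. A real tuple violating \eqref{eq:exp} can be
  complexified. Conversely, let $\mathbf W$ be a nonzero complex tuple
  with $\sigma(\mathbf W)\le0$. The assignment
  $\mathbf W\mapsto\sum_i(\W_i+A_i'\W_i)$ sends componentwise sums to
  sums and componentwise intersections into intersections. Therefore
  \[
    \sigma(\mathbf W+\overline{\mathbf W})+
    \sigma(\mathbf W\cap\overline{\mathbf W})\le2\sigma(\mathbf W)\le0.
  \]
  Either the first term is nonpositive, or the second is negative and
  $\mathbf W\cap\overline{\mathbf W}$ is nonzero. In both cases a nonzero
  self-conjugate tuple violates \eqref{eq:exp}, and such a tuple is the
  complexification of a real one.

  (b) Let $\mathbb Y=\bigoplus_i\ker B_i'$. For $\U\subset\mathbb Y$, let
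  $\Phi(\U)\subset\R^n$ be the sum of the images of $\U$ under the $2N$
  maps $y\mapsto y_i$ and $y\mapsto A_i'y_i$. Replacing $\U$ by the
  direct sum of its $N$ projections leaves $\Phi(\U)$ unchanged. So $\Z$
  is expanding if and only if $\dim\Phi(\U)>\dim\U$ for all $\U\ne0$.
  Since $\dim\Phi(\U)\le n$, this is equivalent to
  \begin{equation}\label{eq:tilt}
    n\dim\Phi(\U)\ge(n+1)\dim\U\quad\text{for all }\U\subset\mathbb Y.
  \end{equation}
  Tensor each of the $2N$ maps with each $n\times(n+1)$ matrix unit. The
  images of a subspace $\tilde\U\subset\mathbb Y\otimes\R^{n+1}$ under the
  resulting maps span $\Phi(\U)\otimes\R^n$, where $\U$ is the smallest
  subspace with $\tilde\U\subset\U\otimes\R^{n+1}$. Thus \eqref{eq:tilt}
  says that these maps shrink no subspace.

  If their matrices have more columns than rows, the whole space is
  shrunk. Otherwise, make them square by appending zero columns, and add
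  to the list all matrix units supported on the new columns. A subspace
  not contained in the original domain now has the whole codomain as its
  image, so the answer is unchanged. Apply \cite{GGOW,IQS}.
\end{proof}

\subsection{Characterisation of the Structural Condition}\label{sec:exact}

\begin{Theorem}\label{thm:exact}
  For any system $\Z$, the following are equivalent.
  \begin{enumerate}[(a)]\itemsep0pt
  \item $p_\ell>0$ for all $\ell\in\ind$ in every run.
  \item $\Z$ is expanding.
  \item Every system in some neighbourhood of $\Z$ is assignable.
  \end{enumerate}
\end{Theorem}

The proof needs an obstruction to assignability. It is based on the
subspace recursion that is used in \cite{PAG} with zero eigenvalues.

\begin{Lemma}\label{lem:obs}
  If a proper subspace $\Nb\subset\R^n$ and real numbers $\lambda_i$
  satisfy $\bigcap_i(A_i-\lambda_iI)^{-1}(\Nb+\B_i)\subset\Nb$, then
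  $\Z$ is not assignable.
\end{Lemma}
\begin{proof}
  Take $\lambda_i^\ell=\lambda_i$ for all $\ell$. By \eqref{eq:step} and
  induction, $\V_\ell\subset\Nb$ in every run, so no run is complete.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
  (b)$\Rightarrow$(a). Let $\V$ be proper and controlled invariant, and put
  $\W_i=(\V+\B_i)^\perp\subset\ker B_i'$. Both $\W_i$ and $A_i'\W_i$ lie in
  $\V^\perp$. If all $\W_i$ vanish, then $p(\V)=\codim\V>0$. Otherwise
  $p(\V)\ge\sigma(\W_1,\dots,\W_N)>0$.

  (b)$\Rightarrow$(c). Expansion is an open condition by
  Lemma~\ref{lem:alg}(a). It implies (a), and (a) implies assignability
  by Lemma~\ref{lem:step} with $\U=\R^n$.

  For the two converses, suppose that $\W_1,\dots,\W_N$ violate
  \eqref{eq:exp}. Then $\W\dfn\sum_i(\W_i+A_i'\W_i)$ is nonzero and
  $\dim\W\le\sum_i\dim\W_i$.

  \emph{Failure of (c).} Choose matrices $M_i$ with $\sum_iM_i\W_i=\W$,
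  and let $\tilde A_i=A_i+\varepsilon M_i'$. The map
  $(w_i)\mapsto\sum_i\tilde A_i'w_i$ from $\bigoplus_i\W_i$ to $\W$ has a
  maximal minor that is a nonzero polynomial in $\varepsilon$. Hence it
  is onto for all small $\varepsilon\ne0$. If
  $\tilde A_ix\in\W^\perp+\B_i$ for all $i$, then
  $\tilde A_ix\perp\W_i$, so $x\perp\sum_i\tilde A_i'\W_i=\W$. By
  Lemma~\ref{lem:obs} with $\Nb=\W^\perp$ and $\lambda_i=0$, the system
  $\{(\tilde A_i,B_i)\}$ is not assignable.

  \emph{Failure of (a).} For any subspace $\V$ define
  \[
    h(\V)\dfn\codim\V-\sum_i\codim(\V+A_i\V+\B_i).
  \]
  This equals $p(\V)$ when $\V$ is controlled invariant. Since $\W_i$ is
  orthogonal to $\W^\perp+A_i\W^\perp+\B_i$, we have
  $h(\W^\perp)\le0=h(\R^n)$. Let $\V^*$ have the least dimension among
  the minimisers of $h$. Then $\V^*$ is proper and $h(\V^*)\le0$.

  We claim that $\V^*$ is controlled invariant. Fix $k\in\Ind$, and let
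  $\V=\V^*\cap A_k^{-1}(\V^*+\B_k)$ and
  \[
    \delta=\dim\V^*-\dim\V=\dim(\V^*+A_k\V^*+\B_k)-\dim(\V^*+\B_k).
  \]
  Passing from $\V^*$ to $\V$ raises the first term of $h$ by $\delta$.
  It raises the $k$th codimension in the sum by at least $\delta$,
  because $\V+A_k\V+\B_k\subset\V^*+\B_k$, and it lowers none of the
  others. Thus $h(\V)\le h(\V^*)$, which forces $\delta=0$ and proves
  the claim.

  Every controlled invariant $\V\subsetneq\V^*$ satisfies
  $p(\V)>p(\V^*)$, by the choice of $\V^*$. Applying
  Lemma~\ref{lem:step} repeatedly with $\U=\V^*$, we obtain a run that
  reaches $\V^*$. At the next iteration, $p_\ell=p(\V^*)\le0$.
\end{proof}

The last run can be built with any prescribed real eigenvalues, so the
theorem is unchanged if runs are restricted to $|\lambda_i^\ell|<1$, as
in \cite{HB11}.

Theorem~\ref{thm:HB} is the case in which the subsystems do not
interact in \eqref{eq:exp}. Indeed, its hypotheses give
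$\codim\bigcap_i\Sb_i=\sum_i\codim\Sb_i$, so the subspaces
$\Sb_i^\perp=\ker B_i'+A_i'\ker B_i'$ are independent. The outer sum in
\eqref{eq:exp} is then direct, and \eqref{eq:exp} follows from the
controllability of each pair.

\subsection{Genericity of the SLASF Property}\label{sec:gen}

Let $\Rows\dfn\Ind\times\ind$. An element $r=(i_r,j_r)\in\Rows$ labels
row $j_r$ of subsystem $i_r$, and hence a row of
\[
  G\dfn\begin{bmatrix}
    A_1&B_1&&\\ \vdots&&\ddots&\\ A_N&&&B_N
  \end{bmatrix}\in\R^{Nn\times\bar n},\qquad \bar n\dfn n+\sum_im_i.
\]
Let $f_r\in\R^{\bar n}$ be the transpose of that row, and let $e_r$ be
the $j_r$th unit vector of $\R^{\bar n}$. For $R\subset\Rows$ put
$\X(R)\dfn\spn\{e_r,f_r:r\in R\}$.

\begin{Definition}[Row condition]
  The system $\Z$ satisfies the \emph{row condition} if
  $\dim\X(R)>|R|$ for every nonempty $R\subset\Rows$.
\end{Definition}

We attach one parameter to each row. For $\theta\in\R^\Rows$, let
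$D_i(\theta)\dfn\diag(\theta_{(i,1)},\dots,\theta_{(i,n)})$ and
\[
  \Z^+_\theta\dfn\{(A_i+D_i(\theta),\,B_i)\},\qquad
  \Z^\times_\theta\dfn\{(D_i(\theta)A_i,\,D_i(\theta)B_i)\}.
\]
Our main result follows. Its proof uses
Lemmas~\ref{lem:rado}--\ref{lem:occ}.

\begin{Theorem}\label{thm:main}
  Let $\Z$ be any system.
  \begin{enumerate}[(a)]\itemsep0pt
  \item If $\Z$ satisfies the row condition, then $\Z^+_\theta$ is
    expanding for almost every $\theta$. If in addition
    $\rank[A_i\ B_i]=n$ for all $i$, the same is true of
    $\Z^\times_\theta$.
  \item If $\Z$ violates the row condition, then for almost every
    $\theta$ neither $\Z^+_\theta$ nor $\Z^\times_\theta$ is assignable.
    Moreover, $\Z^+_\theta$ is not stabilisable for $\theta$ in a
    nonempty open set.
  \end{enumerate}
  In particular, $\Z^+_\theta$ is SLASF for almost every $\theta$ if and
  only if $\Z$ satisfies the row condition.
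\end{Theorem}

Let $E$ and $F=G'$ be the matrices with columns $e_r$ and $f_r$, and set
\[
  \Delta(\theta)\dfn\diag(\theta_r)_{r\in\Rows},\qquad
  H_\theta\dfn F+E\Delta(\theta).
\]
A superscript $R$ selects the columns indexed by $R$. For
$C\subset R$, define matrices with columns indexed by $R$ as follows:
\[
  \text{column $r$ of }\hat H_C=\begin{cases}e_r,&r\in C,\\ f_r,&r\notin C,\end{cases}
  \qquad
  \text{column $r$ of }\hat E_C=\begin{cases}0,&r\in C,\\ e_r,&r\notin C.\end{cases}
\]
For $j\in\ind$, let $\pi_j$ delete the $j$th coordinate of
$\R^{\bar n}$.

\begin{Lemma}\label{lem:rado}
  Let $R\subset\Rows$ and let $\pi$ be a linear map on $\R^{\bar n}$.
  The following are equivalent:
  \begin{enumerate}[(i)]\itemsep0pt
  \item $\dim\pi\X(R_0)\ge|R_0|$ for all $R_0\subset R$;
  \item $\pi\hat H_C$ is injective for some $C\subset R$;
  \item $\pi H^R_\theta$ is injective for some, and hence almost every,
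    $\theta$.
  \end{enumerate}
  The row condition holds if and only if these statements hold for
  $R=\Rows$ and each $\pi=\pi_j$, $j\in\ind$.
\end{Lemma}
\begin{proof}
  Rado's theorem gives (i)$\Leftrightarrow$(ii). In a minor of order
  $|R|$ of $\pi H^R_\theta$, the coefficient of $\prod_{r\in C}\theta_r$
  is the corresponding minor of $\pi\hat H_C$. This gives
  (ii)$\Leftrightarrow$(iii). The row condition implies (i) for $\pi_j$,
  since $\dim\ker\pi_j=1$. Conversely, given $R_0\ne\emptyset$, take
  $j=j_r$ for some $r\in R_0$. Then $\ker\pi_j\subset\X(R_0)$, so
  $\dim\X(R_0)=\dim\pi_j\X(R_0)+1>|R_0|$.
\end{proof}

\begin{Lemma}\label{lem:tri}
  Let $C\subset R$ be maximal under inclusion among the sets for which
  $\hat H_C$ is injective, and let $L$ be a left inverse of $\hat H_C$.
  Then $L\hat E_C$ is strictly triangular for a suitable ordering of
  $R$.
\end{Lemma}
\begin{proof}
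  Consider the principal minor of $L\hat E_C$ on a nonempty set $C_0$.
  If $C_0$ meets $C$, the minor has a zero column. Otherwise it equals
  $\det(L\hat H_{C\cup C_0})$, which is zero by maximality. So all
  principal minors vanish. If the directed graph of the nonzero entries
  had a cycle, possibly a loop, then a shortest one would have no chord.
  The principal minor on its vertices would then be, up to sign, a
  product of nonzero entries. The graph is therefore acyclic.
\end{proof}

A \emph{graded space} is a finite-dimensional real vector space written
as a direct sum of $N$ summands. We grade
$\R^\Rows=\bigoplus_{i\in\Ind}\R^n$ by subsystem. A subspace is graded
if it is a direct sum of subspaces of the summands, and a linear map
is graded if it sends each $i$th summand into the $i$th summand.

By an \emph{operator} we mean any linear map $S$ from a graded space
$\mathbb S$ to itself; $S$ need not be graded. It is \emph{simple} if
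$\mathbb S\ne0$ and $S$ has no graded invariant subspace except $0$ and
$\mathbb S$. Together with the $N$ projections, an operator makes
$\mathbb S$ a module over a free algebra, whose submodules are the
graded invariant subspaces. By the Jordan--H\"older theorem it has
finitely many composition factors, up to graded similarity.

We say that a simple operator $S$ \emph{occurs} in a pair $(X,Y)$ of
$\bar n\times Nn$ matrices if
\begin{equation}\label{eq:occ}
  X\phi=Y\phi S\quad\text{for some nonzero graded linear map }
  \phi:\mathbb S\to\R^\Rows.
\end{equation}

\begin{Lemma}\label{lem:occ}
  \begin{enumerate}[(a)]\itemsep0pt
  \item The pairs in which a given $S$ occurs form an algebraic set. This
    set is invariant under $(X,Y)\mapsto(X\Delta,Y\Delta)$ for every
    invertible diagonal $\Delta$.
  \item If $S$ occurs in $(X,Y)$ and $LY=I$, then $S$ is a composition
    factor of $LX$.
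  \item If $Y$ is injective and $\dim(X\Y+Y\Y)\le\dim\Y$ for some nonzero
    graded subspace $\Y$, then some simple operator occurs in $(X,Y)$.
  \end{enumerate}
\end{Lemma}
\begin{proof}
  (a) Equation \eqref{eq:occ} is a homogeneous linear system in $\phi$
  whose coefficients are linear in $(X,Y)$. Also, $\Delta^{-1}\phi$ is
  graded whenever $\phi$ is.

  (b) We have $LX\phi=\phi S$. The kernel of $\phi$ is graded and
  $S$-invariant, hence zero. So $\phi$ embeds $S$ as a simple submodule.

  (c) Since $\dim Y\Y=\dim\Y$, we have $X\Y\subset Y\Y$. Thus $X=YS_0$ on
  $\Y$ for an operator $S_0$ on $\Y$. Restrict $S_0$ to a minimal nonzero
  graded invariant subspace, and let $\phi$ be the inclusion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
  We treat both families together. Put $E_\theta=E$ in the additive case
  and $E_\theta=E\Delta(\theta)$ in the multiplicative case. By
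  Lemma~\ref{lem:alg}(a), it is enough to find one expanding member of
  the family. Suppose that there is none. Let
  \[
    \Omega=\{\theta:\ \theta_r\ne0\text{ for all }r,\ \
    \pi_jH_\theta\text{ is injective for all }j\in\ind\}.
  \]
  By Lemma~\ref{lem:rado}, the complement of $\Omega$ is a proper
  algebraic set. For a simple operator $S$, let $\Theta(S)$ be the
  algebraic set of those $\theta\in\R^\Rows$ for which $S$ occurs in
  $(E_\theta,H_\theta)$.

  \emph{Step 1: every $\theta\in\Omega$ lies in some $\Theta(S)$.}
  In the additive case, let $\W_1,\dots,\W_N$ violate \eqref{eq:exp} for
  $\Z^+_\theta$, and put $\Y=\bigoplus_i\W_i$. Because $B_i'\W_i=0$, the
  space $E\Y+H_\theta\Y$ is the sum that appears in \eqref{eq:exp}, padded
  with zeros. Its dimension is therefore at most $\dim\Y$.

  In the multiplicative case, apply the same reasoning to
  $\Z^\times_{1/\theta}$, where $1/\theta$ is taken componentwise. It gives
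  a nonzero graded $\Y_0$ with
  $\dim(E\Y_0+F\Delta(\theta)^{-1}\Y_0)\le\dim\Y_0$. The graded subspace
  $\Y=\Delta(\theta)^{-1}\Y_0$ satisfies
  \[
    \dim(E_\theta\Y+H_\theta\Y)=\dim(E_\theta\Y+F\Y)\le\dim\Y.
  \]
  In both cases $H_\theta$ is injective, and Lemma~\ref{lem:occ}(c)
  applies.

  \emph{Step 2: some $\Theta(S)$ is all of $\R^\Rows$.}
  Let $\A_k(\theta)$ be the affine space of those vectors that agree with
  $\theta$ at every $r$ with $j_r>k$. We prove by induction on
  $k=0,\dots,n$ that, for every $\theta\in\Omega$, the space
  $\A_k(\theta)$ is contained in a single $\Theta(S)$. The case $k=0$ is
  Step~1, and the case $k=n$ is our assertion.

  Assume the statement for $k-1$ and fix $\theta\in\Omega$. Let $L$ be a
  left inverse of $\pi_kH_\theta$, and put $P=L\pi_kE_\theta$. Let
  $\eta\in\Omega$ differ from $\theta$ only at indices $r$ with $j_r=k$.
  By the induction hypothesis, $\A_{k-1}(\eta)\subset\Theta(S_\eta)$ for
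  some simple $S_\eta$; in particular, $S_\eta$ occurs in
  $(E_\eta,H_\eta)$. The parameters that have changed multiply only the
  $k$th unit vector, so
  \[
    \pi_kH_\eta=\pi_kH_\theta,\qquad \pi_kE_\eta=\pi_kE_\theta.
  \]
  Lemma~\ref{lem:occ}(b), with the left inverse $L\pi_k$, shows that
  $S_\eta$ is a composition factor of $P$. As $P$ does not depend on
  $\eta$, only finitely many different sets $\Theta(S_\eta)$ arise.

  The admissible $\eta$ are dense among the vectors that differ from
  $\theta$ only at those indices, because they form the complement of an
  algebraic set and include $\theta$. Hence the union of the
  $\A_{k-1}(\eta)$ is dense in $\A_k(\theta)$. It follows that finitely
  many of the algebraic sets $\Theta(S_\eta)$ cover $\A_k(\theta)$. An
  affine space is not a finite union of proper algebraic subsets, so one
  of them contains $\A_k(\theta)$.

  \emph{Step 3: this $S$ is one-dimensional.}
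  By Lemma~\ref{lem:rado} we can choose $C$ and $L$ as in
  Lemma~\ref{lem:tri}, with $R=\Rows$. Let $\theta_r=t$ for $r\in C$ and
  $\theta_r=0$ otherwise. Divide the columns of $E_\theta$ and $H_\theta$
  indexed by $C$ by $t$, and let $t\to\infty$. By Step~2 and
  Lemma~\ref{lem:occ}(a), $S$ occurs in the limit pair. That pair is
  $(\hat E_C,\hat H_C)$ in the additive case. In the multiplicative case
  it is $(\hat H_C\Pi,\hat H_C)$, where $\Pi$ is diagonal with ones on
  $C$ and zeros elsewhere.

  By Lemma~\ref{lem:occ}(b), $S$ is a composition factor of $L\hat E_C$
  or of $\Pi$, respectively. Both matrices are triangular in some
  ordering of the standard basis, and coordinate subspaces are graded.
  So $S$ acts on a line, which forms a single summand, say the $i$th.
  It acts as $0$ in the additive case, and as $0$ or $1$ in the
  multiplicative case.

  \emph{Step 4: contradiction.}
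  Take $\theta\in\Omega$. Since $S$ occurs in $(E_\theta,H_\theta)$, there
  is a nonzero $y$ in the $i$th summand of $\R^\Rows$ with $E_\theta y=0$
  if $S=0$, and $E_\theta y=H_\theta y$ if $S=1$. The first equation is
  impossible, because the columns of $E_\theta$ in one summand are
  nonzero multiples of distinct unit vectors. The second arises only in
  the multiplicative case, where it reads $Fy=0$. This contradicts
  $\rank[A_i\ B_i]=n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
  Let $R$ be a minimal nonempty set with $\dim\X(R)\le|R|$. Every
  nonempty proper subset $R_0$ satisfies $\dim\X(R_0)>|R_0|$, and
  $e_r\ne0$. Hence $\dim\X(R)=|R|$, and Lemma~\ref{lem:rado}(i) holds with
  $\pi=I$. For almost every $\theta$, the columns of $H^R_\theta$ are
  therefore a basis of $\X(R)$. For any such $\theta$ we can write
  $E^R=H^R_\theta P(\theta)$ with a unique square matrix $P(\theta)$.

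  Given any $x\in\R^n$ and $u^i\in\R^{m_i}$, put
  $y^i=(A_i+D_i(\theta))x+B_iu^i$. Taking inner products with the vector
  $(x,u^1,\dots,u^N)$ yields
  \begin{equation}\label{eq:recover}
    [x]_{j_r}=\sum_{s\in R}P_{sr}(\theta)\,[y^{i_s}]_{j_s}
    \qquad\text{for all }r\in R.
  \end{equation}
  Let $\Nb=\{x:[x]_{j_r}=0\text{ for all }r\in R\}$, a proper subspace.
  By \eqref{eq:recover}, if all $y^i$ lie in $\Nb$, then so does $x$.
  Lemma~\ref{lem:obs} with $\lambda_i=0$ shows that $\Z^+_\theta$ is not
  assignable. If all $\theta_r\ne0$ and $\eta=1/\theta$, then
  \[
    (D_i(\eta)A_i+I)x+D_i(\eta)B_iu^i=D_i(\eta)y^i,
    \qquad D_i(\eta)\Nb=\Nb.
  \]
  So Lemma~\ref{lem:obs} with $\lambda_i=-1$ applies to
  $\Z^\times_\eta$. Since $\theta\mapsto1/\theta$ preserves null sets,
  the first assertion follows.

  For the second, choose $C\subset R$ and $L$ as in Lemma~\ref{lem:tri}.
  Let $\theta(t)$ equal $t$ on $C$ and $0$ elsewhere. Let $\Delta_t$ be
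  the diagonal matrix, indexed by $R$, with entries $t$ on $C$ and $1$
  elsewhere. As $t\to\infty$,
  \[
    H^R_{\theta(t)}\Delta_t^{-1}\to\hat H_C,\qquad
    E^R\Delta_t^{-1}\to\hat E_C.
  \]
  Thus $P(\theta(t))$ is defined for large $t$, and
  $\Delta_tP(\theta(t))\Delta_t^{-1}\to L\hat E_C$. The limit is strictly
  triangular in some ordering, so a positive diagonal similarity makes
  it as small as we wish. Consequently, for some $t$ there are weights
  $w_r>0$ such that
  \begin{equation}\label{eq:weights}
    \sum_{s\in R}w_s|P_{sr}(\theta)|<\tfrac12w_r\qquad\text{for all }r\in R
  \end{equation}
  at $\theta=\theta(t)$. By continuity, \eqref{eq:weights} holds on an
  open set of $\theta$.

  For such $\theta$, consider the seminorm
  $\nu(x)=\max_{r\in R}|[x]_{j_r}|/w_r$. From \eqref{eq:recover} and
  \eqref{eq:weights},
  \[
    \max_{i\in\Ind}\nu(y^i)\ge2\nu(x)
    \qquad\text{for all }x,u^1,\dots,u^N.
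  \]
  Given the history up to $x_k$, a causal controller prescribes one input
  $u^i$ for each possible value $i$ of $i(k)$. Choosing at each time a
  value that maximises $\nu(y^i)$ gives $\nu(x_k)\ge2^k\nu(x_0)$. Starting
  from $x_0\notin\Nb$, we conclude that $\Z^+_\theta$ is not
  stabilisable.
\end{proof}

By Lemma~\ref{lem:rado}(ii), the row condition can be checked by solving
$n$ linear matroid intersection problems (see \cite{Murota}).
Alternatively, form $G$ for $\Z^+_\theta$ at a random $\theta$, and test
whether it has full row rank after the deletion of any one of its first
$n$ columns.

To pass to larger families we use the following consequence of Fubini's
theorem. Let $\F$ be an affine space of systems that is mapped into
itself by $\Z\mapsto\Z^+_\theta$ for all $\theta$. These maps are affine
bijections, so they preserve null sets. Hence:
\begin{quote}
  $(*)$\quad If almost every member of $\F$ has a given property, then
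  there is $\Z\in\F$ such that $\Z^+_\theta$ has it for almost every
  $\theta$.
\end{quote}
The same holds with $\times$ in place of $+$, since the corresponding
maps are affine bijections for almost every $\theta$.

\begin{Corollary}\label{cor:affine}
  Let $\F$ be an affine space of systems with \emph{free diagonal},
  meaning that $\Z^+_\theta\in\F$ for all $\Z\in\F$ and all $\theta$. The
  following are equivalent.
  \begin{enumerate}[(a)]\itemsep0pt
  \item Some member of $\F$ satisfies the row condition.
  \item For almost every member, $p_\ell>0$ for all $\ell\in\ind$ in
    every run.
  \item Almost every member is assignable.
  \item Almost every member is SLASF.
  \item Almost every member is stabilisable.
  \end{enumerate}
\end{Corollary}
\begin{proof}
  Theorem~\ref{thm:main}(a), Lemma~\ref{lem:alg}(a) and
  Theorem~\ref{thm:exact} give (a)$\Rightarrow$(b). Lemmas~\ref{lem:step}
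  and~\ref{lem:stab} give
  (b)$\Rightarrow$(c)$\Rightarrow$(d)$\Rightarrow$(e). Finally,
  (e)$\Rightarrow$(a) follows from $(*)$ and Theorem~\ref{thm:main}(b).
\end{proof}

In Corollary~\ref{cor:affine}, the off-diagonal entries of the $A_i$ and
the entries of the $B_i$ may be zero, known, or tied by affine
relations, even across subsystems. For all such families, the
Lie-algebraic method works generically whenever any method does. The
simplest instance is the following, in which the input subspaces are
arbitrary and may coincide.

\begin{Corollary}\label{cor:dim}
  Fix any $B_1,\dots,B_N$, and let $\F$ consist of all systems with these
  input matrices. Statements (a)--(e) of Corollary~\ref{cor:affine} hold
  if and only if $p_1>0$, that is,
  $\sum_i(n-\rank B_i)\le n-1$.
\end{Corollary}
\begin{proof}
  We have $\dim\X(\Rows)=n+\sum_i\rank B_i=|\Rows|+p_1$, so $p_1>0$ is
  necessary. Conversely, let $p_1>0$ and $R\ne\emptyset$, and put
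  $J=\{j_r:r\in R\}$. Let $\beta$ be the rank of the submatrix of $G$
  formed by the rows in $R$ and the input columns. Deleting a row lowers
  a rank by at most one, so
  \[
    \beta\ge\sum_i\rank B_i-(Nn-|R|)=|R|-n+p_1.
  \]
  Now $\dim\X(R)$ is $|J|$ plus the rank of the submatrix of $G$ with
  rows in $R$ and columns outside $J$. This submatrix has $n-|J|$
  columns of free entries. For almost every $A_1,\dots,A_N$, therefore,
  \[
    \dim\X(R)=|J|+\min\{|R|,\,n-|J|+\beta\}>|R|.
  \]
  There are finitely many $R$, so some member satisfies the row
  condition.
\end{proof}

\subsection{Zero Patterns}\label{sec:pat}

A \emph{zero pattern} declares each entry of each $A_i$ and $B_i$ to be
either zero or an independent free parameter. Form a bipartite graph
between the rows and the columns of $G$, joining row $r$ to column $j_r$
and to every column in which that row has a free entry. Let $\Gamma(R)$
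be the set of neighbours of $R\subset\Rows$. Consider the conditions
\begin{enumerate}[(G1)]\itemsep0pt
\item $|\Gamma(R)|>|R|$ for every nonempty $R\subset\Rows$;
\item each $[A_i\ B_i]$ has $n$ free entries in distinct rows and
  distinct columns.
\end{enumerate}

\begin{Theorem}\label{thm:pattern}
  For any zero pattern, the following are equivalent.
  \begin{enumerate}[(a)]\itemsep0pt
  \item For almost every system with the pattern, $p_\ell>0$ for all
    $\ell\in\ind$ in every run.
  \item Almost every system with the pattern is assignable.
  \item Conditions (G1) and (G2) hold.
  \end{enumerate}
  If all diagonal entries of all the $A_i$ are free, then (G2) is
  automatic, and (G1) is necessary and sufficient both for almost every
  system to be SLASF and for almost every system to be stabilisable.
\end{Theorem}
\begin{proof}
  Lemma~\ref{lem:step} gives (a)$\Rightarrow$(b).

  (b)$\Rightarrow$(c). Row scaling preserves the pattern. By $(*)$, there
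  is a system $\Z$ with the pattern such that $\Z^\times_\theta$ is
  assignable for almost every $\theta$. By Theorem~\ref{thm:main}(b),
  $\Z$ satisfies the row condition. The vectors of $\X(R)$ are supported
  on $\Gamma(R)$, so (G1) holds. An assignable system has nonsingular
  closed-loop matrices for some feedback. Its matrices $[A_i\ B_i]$ thus
  have rank $n$, which gives (G2).

  (c)$\Rightarrow$(a). Fix $j\in\ind$. By (G1) and Hall's theorem, all
  rows can be matched to distinct columns other than $j$. Let $C$ be the
  set of rows $r$ that are matched to $j_r$. Set the matched entries of
  the remaining rows to $1$, and all other parameters to $0$. The columns
  of $\pi_j\hat H_C$ are then distinct unit vectors. By polynomial
  dependence, $\pi_j\hat H_C$ is injective for almost every system with
  the pattern. Doing this for each $j$, we see from
  Lemma~\ref{lem:rado} that almost every such system satisfies the row
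  condition. By (G2), almost every one also has $\rank[A_i\ B_i]=n$ for
  all $i$.

  Take a system $\Z$ with both properties. Theorem~\ref{thm:main}(a)
  provides an expanding system $\Z^\times_\theta$, which has the same
  pattern. Lemma~\ref{lem:alg}(a) and Theorem~\ref{thm:exact} now give
  (a).

  The last statement follows from Corollary~\ref{cor:affine}.
\end{proof}

Both conditions are bipartite matching tests: (G1) says that all rows
can be matched after any one state column is removed. For $N=1$, (G1)
says that every state can be reached from an input in the graph of the
system, and (G2) excludes dilations. We thus recover the structural
controllability theorem \cite{Lin,SP}. Three examples illustrate the
case $N>1$.

\emph{A forest criterion.} Let the diagonals be free. Suppose that each
row $(i,j)$ either has an input that enters no other row, or has no
input and exactly one off-diagonal free entry, in column $c$ of $A_i$.
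In the latter case draw an edge $\{j,c\}$ on the vertex set $\ind$. A
row with its own input contributes a new neighbour, so (G1) holds if and
only if the edges of all subsystems together form a forest, two parallel
edges counting as a cycle.

The SLASF property is therefore generic exactly for forests. A single
cycle rules out generic stabilisability, however large $p_1$ may be. By
comparison, $\Sb_i^\perp$ is generically spanned by the unit vectors of
the endpoints of the edges of subsystem $i$. Theorem~\ref{thm:HB} thus
requires that edges of different subsystems never share a vertex. A
forest may also leave the same state without input in several
subsystems, and then the $\B_i$ are not transverse.

\emph{Triangularisation without diagonalisation.} Let $N=2$ and $n=5$,
and let $x^+$ denote the next state. Suppose that the rows without
inputs are
\[
  \text{subsystem 1: }\ [x^+]_2=a[x]_1,\ \ [x^+]_5=d[x]_4;\qquad
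  \text{subsystem 2: }\ [x^+]_3=c[x]_2,\ \ [x^+]_4=b[x]_1,
\]
and that every other row consists of its own input only. The edges form
a path, so (G1) holds, and (G2) is immediate. Almost every such system
is assignable. However, every common closed-loop eigenvector $v$ with
nonzero eigenvalues satisfies $bd\,[v]_3=ac\,[v]_5$. If $abcd\ne0$, no
two nonsingular closed-loop matrices are simultaneously diagonalisable.
Theorem~\ref{thm:pattern} therefore cannot be obtained by assigning a
common eigenbasis as in \cite{HGWTR,SGHW}.

\emph{The role of the free diagonal.} Let $N=n=2$, with
$[x^+]_1=a_i[x]_2$ and $[x^+]_2=b_iu$ in subsystem $i$. Condition (G1)
fails for $R=\{(1,1),(2,1)\}$. Yet $K_i=0$ gives strictly upper
triangular matrices, so every such system is SLASF. The assumption on
the diagonal cannot be dropped from the last statement of
Theorem~\ref{thm:pattern}.

\section{CONCLUSIONS}

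We have shown that the structural condition of the iterative
triangularisation algorithm holds throughout every run if and only if
the system is expanding. We have then characterised the genericity of
this property in affine families with free diagonal, and for all zero
patterns. In families with free diagonal, the resulting condition is
also necessary for generic stabilisability by causal controllers, so no
other design method can relax it. For patterns with forced zeros on the
diagonal, our matching conditions are exact for arbitrary real
eigenvalue assignment but only sufficient for the SLASF property. A
graph criterion for the latter property in that case is left open.

\end{document}
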